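\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Sm}{\boldsymbol{\Sigma}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\db}{\delta_{\rm best}}
\newcommand{\dw}{\delta_{\rm worst}}

\begin{document}
\title{The Optimal Phase Transition of the LASSO for Nonnegative Signals, and Correlated Designs That Approach It}
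\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the choice of design can move the phase transition of the LASSO and of its box variant, for signals with iid nonnegative entries. In every finite dimension, we find the largest probability, over all matrices, that the noiseless measurements and the box constraint identify the signal. We also find the smallest such probability over matrices in general position. A Gaussian design with column correlation $\rho^{|i-j|^2}$ reaches these two extremes as $\rho\to1$ and $\rho\to-1$, and an $\ell_1$ penalty is worth at most one extra measurement. For a fraction $\kappa$ of nonzero entries, the optimal number of measurements per unknown is $2\kappa/(1+\kappa)$ for the LASSO, and $2\kappa(1-\kappa)$ for the Box-LASSO with sparse-Bernoulli signals. Below this value, for any design and with high probability, some solution has a mean squared error (MSE) bounded away from zero, even without noise. Above it, the correlated Gaussian design with a fixed $\rho$ close to one gives, after tuning, an MSE at most proportional to the noise variance.
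\end{abstract}

\section{Introduction}

Given the measurements $\yv=\Am\xv_0+\zv\in\RR^m$ of a sparse vector $\xv_0\in\RR^n$, consider the estimator
\begin{equation}\label{eq:lasso}
\widehat\xv\in\arg\min_{\xv\in[\ell,u]^n}\ \|\yv-\Am\xv\|_2^2+\lambda\|\xv\|_1,
\end{equation}
where $-\infty\le\ell\le0<u\le\infty$ and $\lambda\ge0$. Infinite bounds give the LASSO \cite{tib}, and finite bounds give the Box-LASSO.

For iid Gaussian designs, the error of such estimators is known precisely \cite{bm,tah}. Without noise, recovery undergoes a phase transition in $m/n$, located on the Donoho--Tanner curve or one of its variants \cite{dt05,stojnic,almt,keiper}. Alrashdi \emph{et al.} \cite{source} analyzed the LASSO with correlated rows. They illustrated their formulas with a sparse-Bernoulli signal and the correlation $\rho^{|i-j|^2}$, and they proposed double-sided correlation and the box variant as next steps. Correlated columns were studied in \cite{cmw,huang}, and \cite{huang} shows that the transition then depends on the signs of the signal. Recent work gives conditions under which a design shares the iid transition \cite{proj}, and limits for convex estimators under right-rotationally invariant designs \cite{tyr}. Positively correlated columns are known to help sign-constrained least squares \cite{sh,fk}. Vandermonde and low-pass matrices are known to recover nonnegative signals with few nonzeros \cite{fuchs,dt05,mc} and binary signals with few jumps \cite{mao}.

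These works analyze given families of designs. This paper asks how much \emph{any} correlation can help or hurt, and answers for signals with iid entries in $[0,u]$. Let $a$ and $b$ be the probabilities that an entry equals $0$ and $u$. We show that the best transition over all designs is the harmonic mean of $1-a$ and $1-b$. It is approached, with stability to noise, by the correlation model of \cite{source} placed on the columns. The converse rests on an inequality that is sharp for all $n>m$. Signals with unknown signs are not covered.

The closest earlier results come from discrete geometry. For $b=0$, our upper bound follows from McMullen's Upper Bound Theorem \cite{mcm} through the correspondence in \cite{dt05}. For $a=b$, all matrices in general position have the same recovery probability \cite{cover,dt10}. The remaining cases concern levels in hyperplane arrangements, for which Eckhoff, Linhart and Welzl conjectured a generalization of McMullen's theorem. Wagner \cite{wagner} proved it up to a constant factor, and Streltsova and Wagner \cite{sw} proved a case of it in small codimension. We do not settle that conjecture. We prove an exact analogue in which the faces are weighted by an iid law. Our proof borrows McMullen's idea of bounding half the coefficients of a palindromic polynomial, and the two-index counts of \cite{wagner,sw}. Weighting levels geometrically is in the spirit of \cite{cs}.

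\section{Problem Formulation}

\subsection{System Model}
The entries of $\xv_0$ are iid copies of a real random variable $X_0\in[0,u]$. We write
\[
a=\PP[X_0=0]=1-\kappa\in(0,1),\qquad b=\PP[X_0=u],
\]
so that $b=0$ when $u=\infty$. A sparse-Bernoulli signal has $X_0\in\{0,1\}$. It has $b=0$ under the LASSO, and $b=\kappa$ under the Box-LASSO on $[0,1]^n$. The noise has iid $\mathcal N(0,\sigma^2)$ entries. The signal, the design and the noise are independent.

Our converse results allow any design. Their sharpness is shown with the double-sided model
\begin{equation}\label{eq:design}
\Am=\Sm^{1/2}\Hm\Rm^{1/2},\qquad \Rm=\big[\rho^{|i-j|^2}\big]_{i,j=1}^n,\quad \rho\in(-1,1),
\end{equation}
where $\Sm$ is positive definite and $\Hm\in\RR^{m\times n}$ has iid $\mathcal N(0,1/n)$ entries. A matrix is in \emph{general position} if all its $m\times m$ minors are nonzero. This holds almost surely for every design that has a density. In asymptotic statements, $n\to\infty$ and $m/n\to\delta\in(0,\infty)$, while the law of $X_0$ stays fixed.

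\subsection{Performance Metrics}
\noindent\textbf{Mean squared error:} ${\rm MSE}=\frac1n\|\widehat\xv-\xv_0\|_2^2$.

\noindent\textbf{Gross errors:} position $i$ is a gross error if $\widehat x_i\le0<x_{0,i}$ or $x_{0,i}<u=\widehat x_i$. For the LASSO, these are the entries of the support that are missed or receive the wrong sign.

\noindent\textbf{Probability of identification:} $\Pi(\Am)$ is the probability, over $\xv_0$, that $\xv_0$ is the only point $\xv\in[0,u]^n$ with $\Am\xv=\Am\xv_0$. Let $\Cc=\prod_i\Cc_i$ be the cone of feasible directions at $\xv_0$. Thus $\Cc_i=[0,\infty)$ if $x_{0,i}=0$, $\Cc_i=(-\infty,0]$ if $x_{0,i}=u$, and $\Cc_i=\RR$ otherwise. Then
\[
\Pi(\Am)=\PP\big[\ker\Am\cap\Cc=\{0\}\big].
\]

Section~\ref{sec:main} states the results and Section~\ref{sec:num} evaluates them. The proofs are in Section~\ref{sec:proof}.

\section{Main Results}\label{sec:main}

Let $L_\pm$ be the largest $L$ for which there are $\wv\in\Cc$ and positions $i_1<\dots<i_L$ such that the numbers $(\pm1)^{i_k}w_{i_k}$ are nonzero and alternate in sign. For a signal in $\{0,u\}^n$, $L_+$ is the number of runs of equal entries. Define
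\[
\Vm_\pm=\big[(\pm1)^j\,j^{\,i-1}\big]_{i\le m,\,j\le n},\qquad
\db=\frac{2(1-a)(1-b)}{2-a-b},\qquad \dw=1-\frac{2ab}{a+b}.
\]

\begin{theorem}[Best and worst designs]\label{th:exact}
Let $1\le m<n$.
\begin{enumerate}
\item[(i)] Every $\Am\in\RR^{m\times n}$ satisfies $\Pi(\Am)\le\PP[L_+\le m]=\Pi(\Vm_+)$.
\item[(ii)] Every $\Am$ in general position satisfies $\Pi(\Am)\ge\PP[L_-\le m]=\Pi(\Vm_-)$.
\item[(iii)] For the design \eqref{eq:design} with $m,n$ fixed, $\EE\,\Pi(\Am)\to\PP[L_\pm\le m]$ as $\rho\to\pm1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:expand} and~\ref{sec:extreme}.
\end{proof}

The next result shows that a wide class of penalties gains at most one measurement over this bound.

\begin{theorem}[Convex penalties]\label{th:pen}
Let $\Am\in\RR^{m\times n}$. Let $f:\RR^n\to\RR\cup\{+\infty\}$ be convex and finite on $[0,u]^n$. It may depend on $\Am$ but not on $\xv_0$. Assume one of the following:
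\begin{enumerate}
\item[(a)] $f$ is affine on $[0,u]^n$, as is any weighted $\ell_1$-norm, with or without the constraint in \eqref{eq:lasso};
\item[(b)] $f(\xv)=\sum_if_i(x_i)$, and $X_0$ has no atom in $(0,u)$;
\item[(c)] $f$ is permutation invariant, and $X_0\in\{0,u\}$.
\end{enumerate}
Then the probability that $\xv_0$ is the unique minimizer of $f$ subject to $\Am\xv=\Am\xv_0$ is at most $\PP[L_+\le m+1]$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

\begin{prop}[Location of the transitions]\label{pr:asym}
As $n\to\infty$, $L_+/n\to\db$ and $L_-/n\to\dw$ in probability. For $\delta'<\db$, the probability $\PP[L_+\le\delta'n]$ decays exponentially. Moreover, in distribution,
\[
\frac{L_+-n\db}{\sqrt n}\to\mathcal N(0,\nu),\qquad
\nu=\frac{\db^3}{2}\left(\frac{a}{(1-a)^2}+\frac{b}{(1-b)^2}\right).
\]
\end{prop}
\begin{proof}
See Section~\ref{sec:greedy}.
\end{proof}

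\begin{remark}
Let $Q$ be the standard Gaussian tail function, and fix $\epsilon\in(0,1)$. Over all matrices and all penalties in Theorem~\ref{th:pen}, the least $m$ that gives noiseless recovery with probability $1-\epsilon$ is $n\db+\sqrt{n\nu}\,Q^{-1}(\epsilon)+o(\sqrt n)$. At the other end, if $\delta>\dw$, then $\Pi(\Am)\to1$ for every sequence of designs in general position, however they are correlated.
\end{remark}

The last two theorems show that $\db$ also governs approximate recovery by \eqref{eq:lasso}.

\begin{theorem}[Converse for all designs]\label{th:conv}
Let $\delta<\db$. There is $c>0$, depending only on $\delta$, $u$ and the law of $X_0$, with the following property. For every sequence of designs, with probability tending to one and simultaneously for all $\yv\in\RR^m$ and $\lambda\ge0$, problem \eqref{eq:lasso} has a solution with at least $cn$ gross errors and ${\rm MSE}\ge c$.
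\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

\begin{theorem}[Correlated Gaussian designs approach the optimum]\label{th:ach}
Let $\delta>\db$, and let the eigenvalues of $\Sm$ be at least a fixed $\gamma_0>0$. There is $\rho_0=\rho_0(a,b,\delta)<1$ such that, for each fixed $\rho\in(\rho_0,1)$, the design \eqref{eq:design} has the following properties with probability tending to one.
\begin{enumerate}
\item[(i)] $\xv_0$ is the unique minimizer of $\|\xv\|_1$ over $\{\xv\in[\ell,u]^n:\Am\xv=\Am\xv_0\}$.
\item[(ii)] For all $\lambda>0$, every solution of \eqref{eq:lasso} has ${\rm MSE}\le C(\lambda+\sigma^2/\lambda)^2$, where $C=C(a,b,\delta,\rho,\gamma_0)$. In particular, $\lambda=\sigma>0$ gives ${\rm MSE}\le4C\sigma^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ach}.
\end{proof}

\begin{remark}
Theorem~\ref{th:ach} allows $\ell=-\infty$. The ordinary LASSO therefore approaches $2\kappa/(1+\kappa)$ without a positivity constraint. The theorem is a statement about high signal-to-noise ratio: the constant $C$ in our proof grows exponentially in $1/(1-\rho)$. We do not claim that strong correlation lowers the MSE at a given noise level.
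\end{remark}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} compares the transitions for sparse-Bernoulli signals. Its entries are evaluations of the formulas above and of the known iid formulas recalled in the Appendix. The iid columns also apply to designs with only a nonsingular left correlation, since $\Sm^{1/2}$ does not change the kernel. At the sparsity $\kappa=0.1$ used in \cite{source}, column correlation can save about $45\%$ of the measurements needed by the LASSO. The Appendix shows that the gain over iid designs is strict whenever $a>b$. For the LASSO, this covers every $\kappa\in(0,1)$.

\begin{table}[h]
\centering
\caption{Critical values of $m/n$ for sparse-Bernoulli signals.}\label{tab}
\begin{tabular}{c|cc|ccc}
 & \multicolumn{2}{c|}{LASSO} & \multicolumn{3}{c}{Box-LASSO on $[0,1]^n$}\\
$\kappa$ & iid & $\db$ & iid & $\db$ & $\dw$\\ \hline
0.01 & 0.061 & 0.020 & 0.052 & 0.020 & 0.980\\
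0.10 & 0.329 & 0.182 & 0.256 & 0.180 & 0.820\\
0.30 & 0.646 & 0.462 & 0.447 & 0.420 & 0.580
\end{tabular}
\end{table}

\section{Approach and Proofs}\label{sec:proof}

We first expand both $\Pi(\Am)$ and $1-\Pi(\Am)$ into symmetric terms. After a change of variables, one expansion gives a palindromic polynomial and the other bounds its coefficients. This proves Theorem~\ref{th:exact}, and the converses follow by appending rows to $\Am$. Theorem~\ref{th:ach} needs a separate argument, because $\rho$ stays fixed as $n$ grows.

\subsection{Preliminaries}
A \emph{circuit} of $\Am$ is a nonzero vector of $\ker\Am$ with minimal support. There are finitely many up to scaling. We use three published facts.
\begin{enumerate}
\item[(F1)] Every nonzero $\wv\in\ker\Am$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $\wv$ \cite{rock}. These circuits vanish wherever $\wv$ does, and they lie in $\Cc$ if $\wv$ does.
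\item[(F2)] The singular values of an $m\times D$ standard Gaussian matrix lie in $[\sqrt m-\sqrt D-t,\ \sqrt m+\sqrt D+t]$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.
\item[(F3)] The empirical eigenvalue distribution of the $n\times n$ Toeplitz matrix with a continuous real symbol $\theta$ converges weakly to the law of $\theta(\omega)$, with $\omega$ uniform on $[-\pi,\pi]$ \cite{gs}.
\end{enumerate}

Call a $q$-dimensional subspace $K\subseteq\RR^n$ \emph{generic} if any $q$ coordinates are linearly independent on $K$. Equivalently, each nonzero vector of $K$ has at most $q-1$ zeros. Equivalently again, each nonzero vector of $K^\perp$ has at least $q+1$ nonzero entries. Hence $K$ is generic exactly when $K^\perp$ is, and matrices in general position have generic kernels.

If $K$ is generic, each set of $n-q+1$ positions is the support of a vector of $K$ that is unique up to scaling. A hyperplane of $K$ that avoids these vectors is again generic. Applying this to $K$ and to $K^\perp$ places $K$ in a complete flag of generic subspaces.

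We write $\Cc^*=\{\vv:\vv^T\wv\ge0\text{ for all }\wv\in\Cc\}$.

\subsection{Two Expansions of the Probability of Identification}\label{sec:expand}

\begin{lemma}\label{lem:expand}
Let $\Am$ be in general position, with $1\le m<n$. For each $I\subseteq\{1,\dots,n\}$ with $|I|-m$ odd, there are vectors $\wv^I$ with support $I$ and $\vv^I$ with support $I^c$, depending only on $\Am$, with the following properties. If $|I|>m$, then $\wv^I\in\ker\Am$. If $|I|<m$, then $\vv^I\in(\ker\Am)^\perp$. Moreover,
\begin{equation}\label{eq:expand}
\Pi(\Am)=\sum_{|I|<m}S_I,\qquad
1-\Pi(\Am)=\sum_{|I|>m}S_I+(-1)^{n-m}(1-a-b)^n.
\end{equation}
Here the sums run over $|I|-m$ odd and, if $d=|I|$ and $\wv^I,\vv^I$ have $j$ and $k$ negative entries respectively,
\[
S_I=\tfrac12\big[(1-a)^j(1-b)^{d-j}+(1-a)^{d-j}(1-b)^j\big]\big[a^{n-d-k}b^k+a^kb^{n-d-k}\big].
\]
\end{lemma}

\begin{proof}
Take generic subspaces $K_0\supset K_1\supset\dots\supset K_n$, where $K_i$ has codimension $i$ and $K_m=\ker\Am$. Put $F_i=\PP[K_i\cap\Cc\ne\{0\}]$. Fix $1\le d\le n-1$ with $d-m$ odd. Let $K=K_{d-1}$, $K'=K_{d+1}$ and $q=\dim K=n-d+1$. Choose a linear surjection $T:K\to\RR^2$ with kernel $K'$.

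For $|I|=d$, let $\wv^I\in K$ have support $I$. It has $q-1$ zeros, so $\wv^I\notin K'$. The functional $\wv\mapsto\det(T\wv^I,T\wv)$ on $K$ is nonzero and vanishes at $\wv^I$. The $q-1$ coordinates outside $I$ form a basis of the functionals that vanish at $\wv^I$. So there is a unique $\vv^I$, supported in $I^c$, with
\begin{equation}\label{eq:det}
\det(T\wv^I,T\wv)=(\vv^I)^T\wv\qquad\text{for all }\wv\in K.
\end{equation}
This vector is nonzero and orthogonal to $K'$. It therefore has at least $q-1$ nonzero entries, and its support is $I^c$. The two membership claims follow from the nesting of the flag.

Call a pair $(I,\varsigma)$, with $\varsigma=\pm1$, \emph{active} if $\varsigma\wv^I\in\Cc$ and $\varsigma\vv^I\in\Cc^*$. Put $W=K\cap\Cc$, and suppose that $\Cc\ne\RR^n$. We claim that there is exactly one active pair if
\begin{equation}\label{eq:event}
W\ne\{0\}\quad\text{and}\quad K'\cap\Cc=\{0\},
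\end{equation}
and none otherwise.

Let $(I,\varsigma)$ be active. For $\wv\in W$, \eqref{eq:det} expresses $\varsigma\det(T\wv^I,T\wv)$ as a sum of nonnegative terms. The sum vanishes only if $\wv$ is a multiple of $\wv^I$. Since $\wv^I\notin K'$, this gives \eqref{eq:event}. If $(I',\varsigma')$ is also active, then $\varsigma\varsigma'\det(T\wv^I,T\wv^{I'})$ is both nonnegative and nonpositive, so $I'=I$. Also $\varsigma'=\varsigma$, because $\Cc^*$ contains no line.

Conversely, assume \eqref{eq:event}. We first show that $T(W)$ is not a linear subspace. If it were, each $\wv\in W$ would have a partner $\wv'\in W$ with $\wv+\wv'\in K'\cap\Cc=\{0\}$. Then $W$ would vanish on the constrained coordinates, those with $\Cc_i\ne\RR$. Since $W\ne\{0\}$, there would be between $1$ and $q-1$ such coordinates. But vectors of $K$ take arbitrary values on so few coordinates, including nonzero values of the allowed signs. This is a contradiction.

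Thus $T(W)$ is a ray, a sector or a half-plane. Choose $\wv\in W$ whose image spans its most clockwise boundary ray. The functional $\det(T\wv,T\,\cdot)$ is nonnegative on $W$. By Farkas' lemma, it is represented on $K$ by some $\vv\in\Cc^*$. This $\vv$ is nonzero and orthogonal to $K'$, so it has at least $q-1$ nonzero entries. Since $\vv^T\wv=0$ and each term is nonnegative, $\wv$ vanishes on the support of $\vv$. As $\wv$ has at most $q-1$ zeros, the two supports are complementary and $\wv$ has $d$ nonzero entries. Hence $(\wv,\vv)$ is a positive multiple of some $(\varsigma\wv^I,\varsigma\vv^I)$, which proves the claim.

By independence, $(I,1)$ is active with probability $(1-a)^j(1-b)^{d-j}a^{n-d-k}b^k$. Passing to $(I,-1)$ replaces $(j,k)$ by $(d-j,n-d-k)$. Reversing the orientation of $\RR^2$ replaces $\vv^I$ by $-\vv^I$ and keeps $\wv^I$. We average over the two orientations. When $\Cc=\RR^n$, no pair is active, and \eqref{eq:event} holds only if $K'=\{0\}$. Therefore
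\[
F_{d-1}-F_{d+1}=\sum_{|I|=d}S_I+\begin{cases}(1-a-b)^n,&d=n-1,\\0,&d<n-1.\end{cases}
\]

It remains to treat the ends of the flag. Clearly $F_0=1$ and $F_n=0$. For $I=\emptyset$, let $\vv^I$ span $K_1^\perp$. Then $K_1\cap\Cc=\{0\}$ exactly when one of $\pm\vv^I$ lies in $\Cc^*$, so $F_1=1-S_I$. For $I=\{1,\dots,n\}$, let $\wv^I$ span $K_{n-1}$. Inclusion--exclusion gives $F_{n-1}=S_I-(1-a-b)^n$. Telescoping from either end to $F_m=1-\Pi(\Am)$ gives \eqref{eq:expand}.
\end{proof}

\subsection{Identifying the Extremal Designs: Proof of Theorem~\ref{th:exact}}\label{sec:extreme}

\emph{The matrices $\Vm_\pm$.} A nonzero vector orthogonal to all polynomials of degree less than $m$, evaluated at $1,\dots,n$, has at least $m$ sign changes. Otherwise one of those polynomials would match its signs on its support. Any $m+1$ positions carry a nonzero vector of $\ker\Vm_+$, which must then alternate. Hence $\ker\Vm_+\cap\Cc=\{0\}$ exactly when $L_+\le m$. Multiplying coordinate $j$ by $(-1)^j$ gives the same statement for $\Vm_-$ and $L_-$. We also have two balance properties.
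\begin{enumerate}
\item[(B1)] Each nonzero vector of $\ker\Vm_+$ has more than $(m-1)/2$ entries of each sign.
\item[(B2)] Each nonzero vector of $(\ker\Vm_-)^\perp$ has more than $(n-m-1)/2$ entries of each sign.
\end{enumerate}
The first follows from the count of sign changes. For the second, write $v_j=(-1)^jp(j)$ with $\deg p<m$. The finite difference of order $n-1$ gives $\sum_j\binom{n-1}{j-1}v_j\tilde p(j)=0$ whenever $\deg\tilde p<n-m$. So $\vv$ has at least $n-m$ sign changes.

\emph{Change of variables.} For each of the finitely many cones $\Cc$, the condition $\ker\Am\cap\Cc=\{0\}$ is open in $\Am$. It therefore suffices to prove (i) in general position. Both sides of \eqref{eq:expand} are polynomials in $(a,b)$, so the identities hold for all $(a,b)$. Since $\Pi$ is symmetric and continuous in $(a,b)$, we may assume $a>b$. Set
\[
s=\frac{1-a}{1-b}\in[0,1),\qquad t=\frac ba\in[0,1).
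\]
Then $a=\frac{1-s}{1-st}$, $1-b=\frac{1-t}{1-st}$ and $1-a-b=\frac{s-t}{1-st}$. Consequently
\begin{equation}\label{eq:tilde}
\widetilde S_I:=(1-st)^nS_I=\tfrac12(1-s)^{n-d}(1-t)^d\,(s^j+s^{d-j})(t^k+t^{n-d-k}).
\end{equation}
By \eqref{eq:expand}, the sum of all $\widetilde S_I$ equals $\Xi=(1-st)^n-(-1)^{n-m}(s-t)^n$, which does not depend on $\Am$.

\emph{Proof of (i).} Fix $t\in[0,1)$ and consider
\[
G_{\Am}(s)=\sum_{|I|<m}\frac{\widetilde S_I}{(1-s)^{n-m+1}}
=\frac{\Xi}{(1-s)^{n-m+1}}-\sum_{|I|>m}\frac{\widetilde S_I}{(1-s)^{n-m+1}}.
\]
Each term of the first sum is a multiple of $(1-s)^{m-1-d}(s^j+s^{d-j})$, where $m-1-d$ is even and nonnegative. So $G_{\Am}$ is a polynomial of degree at most $m-1$, and its coefficients of $s^i$ and $s^{m-1-i}$ are equal.

Each term of the last sum is a nonnegative multiple of $(1-s)^{-(d-m+1)}(s^j+s^{d-j})$, whose Taylor coefficients are nonnegative. Hence every coefficient of $G_{\Am}$ is at most the corresponding coefficient of $\Xi/(1-s)^{n-m+1}$. For $\Am=\Vm_+$, (B1) gives $j,\,d-j>(m-1)/2$, so equality holds in all orders $i\le(m-1)/2$. By the symmetry of the coefficients, $G_{\Vm_+}-G_{\Am}$ has nonnegative coefficients in every order. Since $\Pi(\Am)=(1-s)^{n-m+1}(1-st)^{-n}G_{\Am}(s)$, part (i) follows.

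\emph{Proof of (ii).} Now fix $s\in[0,1)$ and consider
\[
G^*_{\Am}(t)=\sum_{|I|>m}\frac{\widetilde S_I}{(1-t)^{m+1}}
=\frac{\Xi}{(1-t)^{m+1}}-\sum_{|I|<m}\frac{\widetilde S_I}{(1-t)^{m+1}}.
\]
By \eqref{eq:tilde}, this is a polynomial of degree at most $n-m-1$ with equal coefficients of $t^i$ and $t^{n-m-1-i}$. The last sum has nonnegative Taylor coefficients. For $\Am=\Vm_-$, (B2) shows that they vanish in all orders $i\le(n-m-1)/2$. Thus $G^*_{\Am}(t)\le G^*_{\Vm_-}(t)$ for $t\ge0$. The second identity in \eqref{eq:expand} gives $1-\Pi(\Am)\le1-\Pi(\Vm_-)$.

\emph{Proof of (iii).} We use the familiar flat limit of the Gaussian kernel \cite{df}. Write $\rho=e^{-\tau}$. The matrix $\sqrt n\,\Hm\Rm^{1/2}$ has the same kernel as $\Am$. Comparing covariances shows that it has the law of the matrix with entries
\[
e^{-\tau j^2}\sum_{k\ge0}g_{ik}\frac{(2\tau)^{k/2}}{\sqrt{k!}}\,j^k,
\]
where the $g_{ik}$ are iid standard Gaussian. Multiply it on the left by the inverse of $[g_{ik}]_{i\le m,\,k<m}$, and divide row $k=0,\dots,m-1$ by $(2\tau)^{k/2}/\sqrt{k!}$. The result converges almost surely to $\Vm_+$ as $\tau\to0$. By Cramer's rule, its circuits eventually have the same sign patterns as those of $\Vm_+$. By (F1), it then has the same $\Pi$, and bounded convergence finishes the case $\rho\to1$. Changing the sign of $\rho$ amounts, in law, to multiplying column $j$ by $(-1)^j$. This gives the case $\rho\to-1$. \hfill$\square$

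\subsection{Probabilistic Asymptotic Analysis: Proof of Proposition~\ref{pr:asym}}\label{sec:greedy}

Scan the signal from left to right. Select the first entry that is positive, then the next entry that is less than $u$, then the next that is positive, and so on. We call this the \emph{greedy scan}; it may start with either test. By induction, its $k$-th selection is no later than the $k$-th position of any alternating sequence that starts in the same direction. Hence $L_+$ is the larger of the two greedy counts, and these differ by at most one.

The waiting times are independent and geometric, with parameters alternating between $1-a$ and $1-b$. A cycle of two selections has mean $\frac1{1-a}+\frac1{1-b}=2/\db$ and variance $\frac a{(1-a)^2}+\frac b{(1-b)^2}$. The claims on $L_+$ follow from the law of large numbers, Chernoff's bound and the central limit theorem for sums of iid cycle lengths.

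In the corresponding scan for $L_-$, the required sign of $w_i$ stays the same after a selected position and flips after a skipped one. So the skipped positions are alternately the next entry equal to $0$ and the next entry equal to $u$. Their density is $2ab/(a+b)$, also when $b=0$. \hfill$\square$

\subsection{Applying the Bound: Proofs of Theorems~\ref{th:pen} and~\ref{th:conv}}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{th:pen}]
We may assume $m+1<n$. We find a vector $\cv$, independent of $\Cc$, such that almost surely unique recovery excludes every nonzero $\wv\in\ker\Am\cap\Cc$ with $\cv^T\wv=0$. Theorem~\ref{th:exact}(i), applied given $\cv$ to $\Am$ with the row $\cv^T$ appended, then gives the result.

In case (a), take for $\cv$ the slope of $f$ on the box. In case (c), take $\cv=\one$. For small $\eta>0$, the point $\xv_0+\eta\wv$ then lies in the box and has the same sum as $\xv_0$. It is thus a convex combination of permutations of $\xv_0$. In both cases $f(\xv_0+\eta\wv)\le f(\xv_0)$, which contradicts uniqueness.

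In case (b), draw $U_1,\dots,U_n$ iid from the law of $X_0$ given $X_0\in(0,u)$, independently of $\Cc$. If that event has probability zero, use any atomless law on $(0,u)$. We may assume $x_{0,i}=U_i$ whenever $\Cc_i=\RR$. The derivatives $c_i=f_i'(U_i)$ exist almost surely. Suppose that $\xv_0$ is the unique minimizer, and let $\wv\in\Cc$ be a circuit. By convexity, the directional derivatives satisfy $f_i'(x_{0,i};w_i)\le c_iw_i$. Their sum is nonnegative, so $\cv^T\wv\ge0$.

Suppose that $\cv^T\wv=0$, so that each of these inequalities is an equality, and let $w_i\ne0$. If $x_{0,i}\in\{0,u\}$, then $f_i$ is affine between $x_{0,i}$ and $U_i$. Otherwise, note that $\cv^T\wv=0$ determines $c_i$ from the other entries of $\cv$, which are independent of it. There are finitely many circuit directions. So, outside a null event, $c_i$ is an atom of its own law. Then $U_i$ lies in one of the countably many maximal intervals on which $f_i$ is affine, and almost surely in its interior. Hence $f(\xv_0+\eta\wv)=f(\xv_0)$ for small $\eta>0$, a contradiction. Thus $\cv^T\wv>0$ for all circuits in $\Cc$. By (F1), the same holds for all nonzero $\wv\in\ker\Am\cap\Cc$.
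\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Condition on $\Am$. Choose $\cv'$ orthogonal to no circuit. Let $\cv=\one+\epsilon\cv'$, with $\epsilon>0$ so small that $\cv^T\wv>0$ for every circuit with $\one^T\wv>0$. Given $\yv$ and $\lambda$, the solutions of \eqref{eq:lasso} of least $\ell_1$-norm form a nonempty compact set. Let $\widehat\xv$ minimize $\cv'^T\xv$ on this set, and let $J$ be any set containing its gross errors.

Let $\wv\in\Cc$ be a circuit that vanishes on $J$. Then $w_i<0$ implies $\widehat x_i>0$, and $w_i>0$ implies $\widehat x_i<u$. So for small $\eta>0$, the point $\widehat\xv+\eta\wv$ is feasible, has the same residual as $\widehat\xv$, and satisfies
\[
\|\widehat\xv+\eta\wv\|_1\le\|\widehat\xv\|_1+\eta\one^T\wv.
\]
Hence either $\one^T\wv>0$, or $\one^T\wv=0$ and $\cv'^T\wv>0$. In both cases $\cv^T\wv>0$.

Append to $\Am$ the row $\cv^T$ and the coordinate rows indexed by $J$. By (F1), the kernel of this matrix meets $\Cc$ only at zero. The matrix depends only on $\Am$ and $J$. By Theorem~\ref{th:exact}(i) and a union bound over $J$, the probability that $\widehat\xv$ has at most $\gamma n$ gross errors for some $(\yv,\lambda)$ is at most
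\[
\binom n{\lfloor\gamma n\rfloor}\,\PP\big[L_+\le m+1+\gamma n\big].
\]
By Proposition~\ref{pr:asym}, this tends to zero for a small enough $\gamma>0$.

Finally, choose $\xi\in(0,u)$ with $\PP[X_0\in(0,\xi)\cup(u-\xi,u)]<\gamma/4$, where the second interval is empty if $u=\infty$. With probability tending to one, at most $\gamma n/2$ entries of $\xv_0$ lie in these intervals. Every other gross error has size at least $\xi$, so ${\rm MSE}\ge\gamma\xi^2/2$.
\end{proof}

\subsection{Fixed Correlation: Proof of Theorem~\ref{th:ach}}\label{sec:ach}

The idea is that $\Rm^{1/2}$ acts as a steep low-pass filter. We show that, at most positions, a feasible error vector is controlled by its frequencies up to about $\pi\db$. After filtering, it is therefore close to one of a small family of subspaces of dimension about $n\db$. Products of sines serve as certificates, as they do in \cite{mao,mc}.

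Fix $\db<\delta_1<\delta_2<\delta_3<\min(\delta,1)$. Let $N\ge1$ be an integer and put $M=2N+1$.

\begin{lemma}\label{lem:cert}
Let $\epsilon>0$. For all large $N$ and each position $N<j\le n-N$, the following holds with probability at least $1-\epsilon$. For each $\varsigma=\pm1$, there is a real function $P(x)=\sum_{|k|\le\delta_1M}p_ke^{{\rm i}\pi kx/M}$ such that
\[
P(0)=\varsigma,\qquad \sup_{x\in\RR}|P(x)|\le e^{\epsilon N},\qquad P(h)w\ge0\ \text{ for all } 0<|h|\le N,\ w\in\Cc_{j+h}.
\]
\end{lemma}

\begin{proof}
Extend the signal to a two-sided iid sequence and take $j=0$. Run the greedy scan outwards from the origin in both directions, omitting the origin. Start with the test $x_{0,h}>0$ if $\varsigma=1$, and with $x_{0,h}<u$ if $\varsigma=-1$. Let $Z$ be the set of selected positions in $[-N,N]$, and put
\[
P(x)=\varsigma\prod_{z\in Z}\frac{\sin(\pi(z-x)/M)}{\sin(\pi z/M)}.
\]
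On $[-N,N]$, this function vanishes and changes sign exactly on $Z$. At a skipped position, either $x_{0,h}=0$ and $P(h)>0$, or $x_{0,h}=u$ and $P(h)<0$. This gives the sign condition. The frequencies of $P$ are $\pi k/M$ with $|k|\le|Z|$. By the strong law, $M^{-1}$ times the counting measure of $Z/M$ almost surely converges weakly to $\db$ times Lebesgue measure on $[-\frac12,\frac12]$. In particular, $|Z|\le\delta_1M$ eventually.

Let $\psi(x)=\log|\sin\pi x|$ and $\psi_B=\max(\psi,-B)$ for $B>0$. Integrals below are over $[-\frac12,\frac12]$. The function $\psi_B-\psi$ is nonnegative, even and nonincreasing on $(0,\frac12]$. Since $Z$ consists of distinct nonzero integers,
\[
\frac1M\log|P(x)|\le\frac1M\sum_{z\in Z}\Big[\psi_B\Big(\frac{z-x}M\Big)-\psi_B\Big(\frac zM\Big)\Big]+\int(\psi_B-\psi).
\]
As $\psi_B$ is periodic and Lipschitz, the first term tends to zero uniformly in $x$, almost surely. The second tends to zero as $B\to\infty$. So $\sup|P|\le e^{\epsilon N}$ eventually, almost surely.
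\end{proof}

\emph{Step 1: choice of parameters.} Put
\[
c_0=-4\log\cos\frac{\pi(\delta_2-\delta_1)}2,\qquad g_0=\frac{\sqrt\delta-\sqrt{\delta_3}}4,\qquad g_1=2+\sqrt\delta.
\]
Choose $\epsilon\in(0,\frac12)$ so small that $\epsilon<c_0(\delta_3^2-\delta_2^2)/2$, that $\sqrt{\delta_3+4\epsilon}\le\sqrt{\delta_3}+g_0$, and that the binary entropy of $\epsilon$, in nats, is less than $g_0^2/2$. Write $\rho=e^{-\tau}$ and $N=\lceil\pi^2/(4c_0\tau)\rceil$. Take $\tau\le1$ small enough that Lemma~\ref{lem:cert} applies and
\begin{equation}\label{eq:beta}
\beta:=6M^2\epsilon^{-1/2}\exp\Big(\epsilon N-\frac{\pi^2(\delta_3^2-\delta_2^2)}{8\tau}\Big)\le\frac{g_0}{2(g_0+g_1)}.
\end{equation}
Both hold for all small $\tau$, which defines $\rho_0$. From now on $\tau$ is fixed and $n$ is large. The constants $C_1,C_2,C_3$ depend only on $a,b,\delta,\rho,\gamma_0$.

Let $\Gc$ be the set of positions $N<j\le n-N$ at which the event of Lemma~\ref{lem:cert} holds. These events depend only on $\xv_0$ and are independent at distances above $2N$. By Chebyshev's inequality, $|\Gc^c|\le2\epsilon n$ with probability tending to one. We condition on such an $\xv_0$.

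By Poisson summation, the symbol of $\Rm$ is $\theta(\omega)=\sum_{l\in\mathbb Z}\phi(\omega+2\pi l)$, where $\phi(\omega)=\sqrt{\pi/\tau}\,e^{-\omega^2/(4\tau)}$. Since $\tau\le1$, we have $\phi\le\theta\le3\phi$ on $[-\pi,\pi]$. Set $\phi_i=\phi(\pi\delta_i)$. Extending $\wv\in\RR^n$ by zeros and writing $\widetilde w(\omega)=\sum_jw_je^{-{\rm i}j\omega}$, we have
\[
\|\wv\|_{\Rm}^2:=\wv^T\Rm\wv=\frac1{2\pi}\int_{-\pi}^\pi|\widetilde w(\omega)|^2\theta(\omega)\,d\omega\ \ge\ \phi(\pi)\|\wv\|_2^2.
\]

\emph{Step 2: low frequencies control the error on $\Gc$.} Let $\xv_0+\wv\in[\ell,u]^n$. Put
\[
\Delta=\max\big(\|\xv_0+\wv\|_1-\|\xv_0\|_1,\,0\big),\qquad r_i={\rm dist}(w_i,\Cc_i).
\]
We localize with the binomial window $\mu_h=4^{-N}\binom{2N}{N+h}$, $|h|\le N$. It sums to one, has $\mu_0\ge1/M$, and has Fourier transform $\cos^{2N}(\omega/2)$. For $|k|\le\delta_1M$, define
\[
Y_k(j)=\sum_{|h|\le N}\mu_he^{{\rm i}\pi kh/M}w_{j+h}.
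\]
The squared gain of this filter is $\cos^{4N}((\omega+\pi k/M)/2)$. For $|\omega|\le\pi\delta_2$, it is at most $1\le\theta(\omega)/\phi_2$. For $\pi\delta_2<|\omega|\le\pi$, it is at most $e^{-c_0N}\le e^{-\pi^2/(4\tau)}\le\theta(\omega)/\phi_2$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{j\in\mathbb Z}|Y_k(j)|^2\le\|\wv\|_{\Rm}^2/\phi_2.
\end{equation}

For $j\in\Gc$, take $P$ from Lemma~\ref{lem:cert} with $\varsigma w_j=|w_j|$. Then $P(h)w_{j+h}\ge-e^{\epsilon N}r_{j+h}$ for $h\ne0$, and $|p_k|\le e^{\epsilon N}$. Since $\sum_h\mu_hP(h)w_{j+h}=\sum_kp_kY_k(j)$, we obtain
\[
|w_j|\le Me^{\epsilon N}\Big(\sum_{|k|\le\delta_1M}|Y_k(j)|+\sum_{|h|\le N}\mu_hr_{j+h}\Big).
\]
To bound the $r_i$, note that $\|\xv_0+\wv\|_1-\|\xv_0\|_1\ge\one^T\wv+2\sum_ir_i$. Also $\one^T\wv=\sum_jY_0(j)$, and $Y_0$ has at most $n+2N\le4n$ nonzero values. So \eqref{eq:parseval} gives $\sum_ir_i\le\Delta+\sqrt{n/\phi_2}\,\|\wv\|_{\Rm}$. There are at most $2M$ values of $k$. Summing over $j\in\Gc$ and using Cauchy--Schwarz with \eqref{eq:parseval}, we find
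\begin{equation}\label{eq:l1}
\|\wv_{\Gc}\|_1\le3M^2e^{\epsilon N}\sqrt{n/\phi_2}\,\|\wv\|_{\Rm}+Me^{\epsilon N}\Delta,
\end{equation}
where $\wv_{\Gc}$ is $\wv$ with the entries outside $\Gc$ set to zero.

\emph{Step 3: reduction to subspaces.} Let $E_0$ be spanned by the eigenvectors of $\Rm$ with eigenvalues at least $4\phi_3$. Since $\theta\le3\phi_3$ for $\pi\delta_3\le|\omega|\le\pi$, (F3) gives $\dim E_0\le(\delta_3+o(1))n$. For each set $J$ of $\lceil\epsilon n\rceil$ positions, let $E_J$ be spanned by $E_0$ and the columns of $\Rm^{1/2}$ indexed by $\Gc^c\cup J$. Then $\dim E_J\le(\delta_3+4\epsilon)n$, and $E_J$ does not depend on $\Hm$. Apply (F2) with $t=g_0\sqrt n$ and a union bound over $J$, and once more to $\Hm$ itself. With probability tending to one,
\begin{equation}\label{eq:gauss}
\|\Hm\|_{\rm op}\le g_1,\qquad \|\Hm\ev\|_2\ge g_0\|\ev\|_2\quad\text{for all $J$ and all }\ev\in E_J.
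\end{equation}

Given $\wv$, let $J$ index the $\lceil\epsilon n\rceil$ entries of $\wv_{\Gc}$ that are largest in magnitude, and put $\wv'=\wv_{\Gc\setminus J}$. Then $\|\wv'\|_2\le\|\wv_{\Gc}\|_1/\sqrt{\epsilon n}$. Let $\ev'$ be the projection of $\Rm^{1/2}\wv'$ onto $E_0^\perp$. We have $\Rm^{1/2}\wv-\ev'\in E_J$. By \eqref{eq:l1},
\[
\|\ev'\|_2\le2\sqrt{\phi_3}\,\|\wv'\|_2\le\beta\|\wv\|_{\Rm}+C_1\Delta/\sqrt n.
\]
Now \eqref{eq:gauss} and \eqref{eq:beta} give
\[
\|\Hm\Rm^{1/2}\wv\|_2\ge g_0\|\wv\|_{\Rm}-(g_0+g_1)\|\ev'\|_2\ge\tfrac12g_0\|\wv\|_{\Rm}-C_2\Delta/\sqrt n.
\]
The eigenvalues of $\Sm$ and $\Rm$ are bounded below. Hence, simultaneously for all $\wv$ with $\xv_0+\wv\in[\ell,u]^n$,
\begin{equation}\label{eq:key}
\|\wv\|_2\le C_3\big(\|\Am\wv\|_2+\Delta/\sqrt n\big).
\end{equation}

\emph{Step 4: the error of the LASSO.} Part (i) is the case $\Am\wv=0$, $\Delta=0$ of \eqref{eq:key}. For (ii), let $\wv=\widehat\xv-\xv_0$, $\alpha=\|\wv\|_2/\sqrt n$ and $\sigma_n=\|\zv\|_2/\sqrt n$. Optimality gives
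\[
\|\Am\wv-\zv\|_2^2+\lambda\big(\|\widehat\xv\|_1-\|\xv_0\|_1\big)\le\|\zv\|_2^2.
\]
Therefore $\Delta/n\le\sigma_n^2/\lambda$ and $\|\Am\wv\|_2/\sqrt n\le2\sigma_n+\sqrt{\lambda\alpha}$. Insert these bounds in \eqref{eq:key}. Using $C_3\sqrt{\lambda\alpha}\le(\alpha+C_3^2\lambda)/2$ and $2\sigma_n\le\lambda+\sigma_n^2/\lambda$, we get
\[
\alpha\le(4C_3+C_3^2)(\lambda+\sigma_n^2/\lambda).
\]
Since $\sigma_n^2\le2\delta\sigma^2$ with probability tending to one, (ii) follows. \hfill$\square$

\section{Conclusion}

For signals with iid nonnegative entries, we found the optimal phase transition of the LASSO and the Box-LASSO over all designs. It comes from an extremal inequality that is exact in finite dimensions. A Gaussian design with smoothly correlated columns approaches this transition with a bounded ratio of MSE to noise variance. Two questions are left open: a closed form for the optimal transition when the signs are unknown, and the least noise amplification needed to operate below the iid transition.

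\section*{Appendix}

Let $Z\sim\mathcal N(0,1)$. For iid Gaussian designs and $\ell=0$, the noiseless transition is given by the statistical dimension formula \cite{almt,stojnic,keiper}
\[
\delta_{\rm iid}=\min_{t\ge0}\ (1-b)\,\EE(Z-t)_+^2+(1-a)\,\EE(t-Z)_+^2.
\]
Taking $\ell<0$ can only raise it. For the unconstrained LASSO, the transition is $\min_{t\ge0}\kappa(1+t^2)+2(1-\kappa)\EE(Z-t)_+^2$. These expressions give the iid columns of Table~\ref{tab}.

We check that $\delta_{\rm iid}>\db$ when $a>b$. The minimizer $t$ is then positive. Let $e(t)=\EE[Z-t\mid Z>t]$, which is strictly decreasing. Stationarity reads
\[
(1-b)\,Q(t)\,e(t)=(1-a)\,(1-Q(t))\,e(-t).
\]
Since $e(t)<e(-t)$, this gives $Q(t)>(1-a)/(2-a-b)$. Using $\EE(Z-t)_+^2=Q(t)(1-te(t))$ at $t$ and at $-t$, together with stationarity, we obtain
\[
\delta_{\rm iid}=(1-a)+(a-b)Q(t)>\frac{2(1-a)(1-b)}{2-a-b}=\db.
\]

\end{document}
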